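\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{\bf One Exchange Suffices: A Short Proof of Support Recovery for
Distributed Best Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When regression data are spread over many machines, the relevant variables must
be found with little communication. The DBESS algorithm of Lan, Lin and Wang does
this by applying a splicing search to a surrogate loss, and their main theorem
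says that the selected set contains the true active set with high probability. We
give a short proof under the same assumptions and with a failure probability of
the same form. Two inner products show that, as long as a true variable is
missing, exchanging a single pair of variables lowers the loss. One union bound
then completes the proof. The argument covers every maximum exchange size,
unnormalized columns and any fixed number of communication rounds. As
consequences, we derive the consistency of the information criterion and the
$\ell_2$ risk bound.
\end{abstract}

\section{Introduction}

\subsection{Literature review}

Large datasets are often stored on several machines and cannot be pooled. Two
strategies are common in this setting. One averages local estimates
\citep{ZDW}. The other corrects the loss of one machine by gradients collected
from the rest \citep{WKSZ,JLY}. The distributed best subset selection (DBESS)
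algorithm of \citet{LLW} uses both. It selects variables by minimizing the
corrected loss under an $\ell_0$ constraint, and then averages local least
squares fits on those variables.

The constrained problem is solved by splicing, a local search introduced by
\citet{Zhu20} and extended by \citet{Zhu23}. The theory of DBESS rests on
Theorem~3.1 of \citet{LLW}, which says that the search misses no true variable.
Following the earlier splicing papers, its proof supposes that $r$ true variables
are missing and studies an exchange of $r$ pairs. It divides the indices into
eight classes, bounds separately the signal wrongly discarded and the signal
still missing, and expands the old and the new loss around the true parameter.
Each of these three steps has its own exceptional event.

Exchanges of a single pair have been studied in sparse optimization
\citep{SSZ,JTD,VB,AS}. Closest to this paper are the analyses of orthogonal
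matching pursuit with replacement by \citet{JTD} and \citet{AS}. When the working
and true sparsities agree, these require a numerical bound on a restricted
condition number. So does the splicing analysis of \citet{Zhu24}. The assumptions
of \citet{LLW} allow that condition number to be any constant, so these results
do not apply directly.

\subsection{Our Contributions}

\begin{itemize}
\item First, we give a short proof of the main theorem of \citet{LLW}, stated
here as Theorem~\ref{thm:main}. The complete proof consists of
Sections~\ref{pf:diag}, \ref{pf:swap} and~\ref{pf:main}, and the only result it
quotes is Hoeffding's inequality. We never ask whether the exchanged variables
are true or false, and we never analyze the refitted estimator. This removes the
eight classes, both auxiliary signal bounds and the comparison of two expansions.

\item Second, the proof covers more of the algorithm. The original argument needs
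an exchange as large as the number of missing variables, omits the column weights
in the ranking, and treats one communication round. Ours has none of these
restrictions, and it uses a weaker spectral condition.

\item Finally, for completeness, we deduce the model selection and risk
guarantees. These deductions play no part in the proof of the main theorem.
\end{itemize}

Three ideas are borrowed. Arguing that splicing cannot stop while a true variable
is missing is the plan of \citet{Zhu20} and \citet{LLW}. Testing one exchange at
an explicit point, and comparing the smallest coefficient with the largest
gradient entry by averaging, comes from \citet{SSZ}, \citet{JTD} and \citet{AS}.
The random splitting in Lemma~\ref{lem:diag} is a standard decoupling argument;
see Lemma~11 of \citet{BFMW}, who follow \citet{BDFKK}. What we add is to combine
them in the norm defined by the Hessian, where no upper eigenvalue bound enters
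the exchange argument.

\subsection{Organization}

Section~\ref{sec:meth} recalls the algorithm and states two deterministic lemmas.
Section~\ref{sec:theory} gives the assumptions and theorems, and
Section~\ref{sec:con} concludes. All proofs are in the supplement that follows.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the
Frobenius norm, and $e_j$ for the $j$th coordinate vector. A vector $v$ is
$s$-sparse if its number $\|v\|_0$ of nonzero entries is at most $s$. The vector
$v_\cA$ agrees with $v$ on $\cA$ and vanishes elsewhere, and
$\|v\|_{(s)}=\max_{|\cA|\le s}\|v_\cA\|$. For a positive semidefinite matrix $G$,
put $\|v\|_G^2=v^\top Gv$.

\section{Methods}\label{sec:meth}

The algorithms in this section are those of \citet{LLW}.

\subsection{Problem Setup and Algorithm Framework}

Let $Y=X\theta^*+\epsilon$ with a fixed design $X\in\mathbb R^{N\times p}$,
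$p\ge2$. The support $\cA^*$ of $\theta^*$ has size $s^*\ge1$. Each of $m$
machines holds $n=N/m$ rows $(X_k,Y_k)$. Set $\Sigma_k=X_k^\top X_k/n$,
$\Sigma=m^{-1}\sum_k\Sigma_k$ and $w=X^\top Y/N$. The procedure DBESS.Fix takes
a size $s\le p$, a number of rounds $T\ge1$ and an initial value $\theta_0$. The
$s$ entries of $\theta_0$ largest in magnitude define $\cA_0$.

\begin{itemize}
\item \textbf{Stage 1.} For $t=0,\dots,T-1$, apply the search of
Section~\ref{sec:splice} to
\[
l_t(\theta)=\tfrac12\theta^\top\Sigma_1\theta
+[(\Sigma-\Sigma_1)\theta_t-w]^\top\theta .
\]
It returns an active set $\cA_{t+1}$ of size $s$ and a vector $\theta_{t+1}$
supported in it. Stop early if $\cA_{t+1}=\cA_t$. Call the last set $\hat\cA$.

\item \textbf{Stage 2.} Fit least squares on $\hat\cA$ on every machine, and
return the average $\hat\theta$ of the fits.
\end{itemize}

\subsection{Solving Sub-problems by Splicing}\label{sec:splice}

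Let $l$ be a quadratic function with positive semidefinite Hessian $G$. Given a
set $\cA$ of size $s$, let $\theta$ minimize $l$ over the vectors supported in
$\cA$. Put $d=-\nabla l(\theta)$, so that $d_\cA=0$. The backward and forward
sacrifices are
\[
\xi_i=G_{ii}\theta_i^2\quad(i\in\cA),\qquad
\zeta_j=d_j^2/G_{jj}\quad(j\notin\cA).
\]
For $C=1,\dots,C_{\max}$, splicing exchanges the $C$ active indices of smallest
$\xi_i$ for the $C$ inactive indices of largest $\zeta_j$, breaking ties
arbitrarily, and refits. It accepts the first exchange that lowers $l$ by more
than a threshold $\tau_s\ge0$, and repeats until no exchange is accepted. It
terminates because no set can recur.

Call $\cA$ \emph{stable} if the exchange with $C=1$ is not accepted. This is the
only property of the output that we use. It holds for every $C_{\max}\ge1$ and
every starting set. It also holds if the $\ell_0$-constrained problem is solved
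exactly.

In the next two lemmas we assume, for some $m_s>0$, that all $s$-sparse $u,v$
with disjoint supports satisfy
\begin{equation}\label{eq:G}
\|v\|_G^2\ge m_s\|v\|^2,\qquad
|u^\top Gv|\le\tfrac13m_s\|u\|\|v\|\le\tfrac13\|u\|_G\|v\|_G .
\end{equation}
The last inequality follows from the first.

\begin{lemma}\label{lem:diag}
Every $s$-sparse $v$ satisfies $\sum_jG_{jj}v_j^2\le\frac53\|v\|_G^2$.
\end{lemma}

The second lemma says that a stable set misses little signal.

\begin{lemma}\label{lem:swap}
Let $\cA$ be a stable set of size $s\ge s^*$, with minimizer $\theta$. Put
$g=\nabla l(\theta^*)$, $v=\theta^*_{\cA^*\setminus\cA}$ and
$r=|\cA^*\setminus\cA|$. Then
\[
\|v\|\le\max\left\{\frac{100\|g\|_{(s)}}{m_s},
\sqrt{\frac{60r\tau_s}{m_s}}\right\},
\qquad
\|\theta-\theta^*\|\le\frac43\|v\|+\frac{\|g\|_{(s)}}{m_s}.
\]
\end{lemma}

\subsection{GIC for Subset Size Selection}

Put $R(\theta)=\|Y-X\theta\|^2$ and $\lambda=\log p\,\log\log N$. DBESS computes
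the output $(\hat\theta^s,\hat\cA^s)$ of DBESS.Fix for $s=1,\dots,s_{\max}$, and
keeps one that minimizes the generalized information criterion
\[
\mathrm{GIC}(s)=N\log R(\hat\theta^s)+s\lambda .
\]
As in the proofs of \citet{LLW}, a fit on $s$ variables is counted as having
size $s$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Assumptions}

We use the assumptions of \citet{LLW}, with their numbering. Limits are taken as
$N\to\infty$. The quantities $p,m,s,\theta^*$ may vary with $N$, while $\sigma$ is
fixed and $M_s$ and $1/m_s$ stay bounded.

\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item \textbf{Noise.} The $\epsilon_i$ are i.i.d.\ and centered, and
$\PP(|\epsilon_i|\ge x)\le2e^{-x^2/\sigma^2}$ for $x\ge0$.

\item \textbf{Diagonal blocks.} For all $k$ and $|\cA|\le s$, the eigenvalues of
$\Sigma_{k,\cA\times\cA}$ lie in $[m_s,M_s]$.

\item \textbf{Off-diagonal blocks.} For all $k$ and all disjoint $\cA,\cB$ of
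size at most $s$, $\|\Sigma_{k,\cA\times\cB}\|\le\nu_s$. Moreover
$C_1<(1-\Delta)C_2$ for some $\Delta\in(0,1)$, where
\begin{align*}
C_1&=\Big(\frac{M_s}2+\frac{\nu_s^2}{m_s}+\frac{M_s\nu_s^2}{2m_s^2}\Big)
\Big[\Big(2+\Delta+\frac{2\nu_s}{m_s}\Big)^2+(2+\Delta)^2\Big]
\frac{\nu_s^2}{m_s^2},\\
C_2&=\frac{m_s}2-\frac{\nu_s^2}{m_s}-\frac{M_s\nu_s^2}{2m_s^2}.
\end{align*}

\item \textbf{Signal.} With $b^*=\min_{j\in\cA^*}|\theta_j^*|^2$, we have
$s\lambda/N=o(b^*)$.

\item \textbf{Sparsity.} $s^*\lambda=o(N)$ and $s_{\max}\log p=o(N)$.

\item \textbf{Threshold.} $\tau_s=O(s\lambda/N)$.

\item \textbf{Initial value.}
$\|(\Sigma-\Sigma_1)(\theta_0-\theta^*)\|=O(\sqrt{s\log p/N})$.
\end{enumerate}

\citet{LLW} write the inequality in (A3) as $C_1/\{(1-\Delta)C_2\}<1$, with the
factors of the denominator implicitly positive. Since $C_1\ge4\nu_s^2/m_s$ and
$C_2\le m_s/2-\nu_s^2/m_s$, it implies $10\nu_s^2<m_s^2$. We use only the weaker
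condition
\begin{equation}\label{eq:third}
\nu_s\le m_s/3,
\end{equation}
which gives \eqref{eq:G} for $G=\Sigma_1$.

\subsection{Statistical Guarantees}

We begin with the main theorem.

\begin{theorem}\label{thm:main}
Assume (A1)--(A7), let $s\ge s^*$, and fix $T$. There is a constant $K>0$ such
that, for all large $N$ and every $C_{\max}\ge1$, the output of DBESS.Fix
satisfies
\[
\PP(\cA^*\subseteq\hat\cA)\ge
1-2\exp\Big\{\log p-K\frac Ns\min_{j\in\cA^*}|\theta_j^*|^2\Big\}.
\]
In particular, $\PP(\cA^*\subseteq\hat\cA)\to1$. If $s=s^*$, then
$\PP(\hat\cA=\cA^*)\to1$, and the bound holds uniformly in $T$.
\end{theorem}

The theory of \citet{LLW} concerns the one-step estimator, $T=1$; see their
Remark~2.2. When $s>s^*$, some limit on $T$ is necessary, as the example in
Section~\ref{sec:example} shows.

The next two results correspond to their Theorems~3.2 and~3.3. In both, we assume
(A1)--(A7) with $s=s_{\max}\ge s^*$, where the bound in (A6) applies to all the
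thresholds used. We keep $T$ and the noise variance $\sigma_0^2>0$ fixed.

\begin{theorem}\label{thm:gic}
For every $\alpha>0$, DBESS selects exactly $\cA^*$ with probability
$1-O(p^{-\alpha})$.
\end{theorem}

On this event the output is the average of the local least squares fits on
$\cA^*$. This average equals the pooled fit when the blocks
$\Sigma_{k,\cA^*\times\cA^*}$ coincide, but not in general. We therefore do not
assert the exact identity in their Corollary~3.4. The risk bound does not need it.

\begin{theorem}\label{thm:risk}
For all large $N$, the output $\hat\theta$ of DBESS satisfies
\[
\EE\|\hat\theta-\theta^*\|^2\le\frac{3\sigma^2s^*}{m_{s_{\max}}N}.
\]
\end{theorem}

This implies their bound $O(\sigma^2s^*\log(p/s^*)/N)$ whenever $p/s^*$ stays
away from~$1$. Some such restriction is needed, since that bound vanishes at
$p=s^*$. The logarithm can be dropped because (A4) excludes weak signals.

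\section{Conclusion}\label{sec:con}

The first exchange that splicing tries already accounts for support recovery by
DBESS. The guarantee thus holds for the small values of $C_{\max}$ recommended in
practice. We have not optimized the constant $1/3$ in \eqref{eq:third}. It would
be interesting to find its best value, and to carry the argument over to
generalized linear models, where the Hessian varies with the parameter.

\appendix
\bigskip
\begin{center}{\Large\bf Supplement}\end{center}

\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:diag}}\label{pf:diag}

Split $v=v'+v''$ by assigning each coordinate to one of the two parts with an
independent fair coin. Then $4\,\EE[v'^\top Gv'']=\sum_{i\ne j}G_{ij}v_iv_j$ and
$\|v'\|\|v''\|\le\frac12\|v\|^2$. By \eqref{eq:G},
\[
\sum_jG_{jj}v_j^2=\|v\|_G^2-4\,\EE[v'^\top Gv'']
\le\|v\|_G^2+\tfrac23m_s\|v\|^2\le\tfrac53\|v\|_G^2 .\tag*{$\square$}
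\]

\subsection{Proof of Lemma~\ref{lem:swap}}\label{pf:swap}

Put $u=\theta-\theta^*_\cA$. The vectors $u$ and $v$ are $s$-sparse with disjoint
supports, $\theta-\theta^*=u-v$, and $d=G(v-u)-g$. Take the inner product of $d$
with $u$ and with $v$. Since $d_\cA=0$, we get
\begin{equation}\label{eq:two}
\|u\|_G^2=u^\top Gv-g^\top u,\qquad
d^\top v=\|v\|_G^2-u^\top Gv-g^\top v .
\end{equation}
The first identity and \eqref{eq:G} give
$\|u\|\le\frac13\|v\|+\|g\|_{(s)}/m_s$, which proves the second claim.

For the first claim, suppose that $\|v\|>100\|g\|_{(s)}/m_s$, so that $r\ge1$, and
put $a=\|v\|_G$. Every $s$-sparse $x$ then satisfies
$|g^\top x|\le0.01m_s\|v\|\|x\|\le0.01a\|x\|_G$. Hence \eqref{eq:two} and
\eqref{eq:G} give
\[
\|u\|_G\le(\tfrac13+0.01)a\le0.345a,\qquad
d^\top v\ge(1-0.115-0.01)a^2=0.875a^2 .
\]

Let $i\in\cA$ and $j\notin\cA$ be the pair exchanged when $C=1$, so that $\xi_i$
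is minimal and $\zeta_j$ is maximal. Because $s\ge s^*$, the set
$\cA\setminus\cA^*$ has at least $r$ elements, and $\theta=u$ on it. Also, $v$ is
supported on $r$ inactive indices. By Lemma~\ref{lem:diag} and the
Cauchy--Schwarz inequality,
\[
r\xi_i\le\sum_\ell G_{\ell\ell}u_\ell^2\le\tfrac53(0.345a)^2,\qquad
(0.875a^2)^2\le(d^\top v)^2\le r\zeta_j\sum_\ell G_{\ell\ell}v_\ell^2
\le\tfrac53r\zeta_ja^2 .
\]
Thus $\xi_i\le0.2a^2/r$ and $\zeta_j\ge0.45a^2/r$.

Finally, let $h=(d_j/G_{jj})e_j-\theta_ie_i$. Then $d^\top h=\zeta_j$, and
\eqref{eq:G} gives
$\|h\|_G^2\le\zeta_j+\xi_i+\frac23\sqrt{\zeta_j\xi_i}\le\frac43(\zeta_j+\xi_i)$.
The vector $\theta+h$ is supported in the exchanged set, and refitting can only
lower its loss. Stability therefore yields
\[
\tau_s\ge l(\theta)-l(\theta+h)=d^\top h-\tfrac12\|h\|_G^2
\ge\frac{\zeta_j-2\xi_i}3\ge\frac{a^2}{60r}\ge\frac{m_s\|v\|^2}{60r}.
\tag*{$\square$}
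\]

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Put $z=X^\top\epsilon/N$, $\kappa=M_s/m_s$ and
$\gamma=\sqrt s\,\|z\|_\infty+\|(\Sigma-\Sigma_1)(\theta_0-\theta^*)\|$. Since
$w=\Sigma\theta^*+z$, the gradient of $l_t$ at $\theta^*$ is
$g_t=(\Sigma-\Sigma_1)(\theta_t-\theta^*)-z$. By (A2) and Cauchy--Schwarz,
$|x^\top\Sigma_ky|\le M_s\|x\|\|y\|$ for $s$-sparse $x,y$. Hence
\begin{equation}\label{eq:rec}
\|g_0\|_{(s)}\le\gamma,\qquad
\|g_{t+1}\|_{(s)}\le\gamma+2M_s\|\theta_{t+1}-\theta^*\|.
\end{equation}

By (A4) and (A6), $\tau_s<m_sb^*/60$ for large $N$. Suppose that
\begin{equation}\label{eq:good}
\gamma<\eta:=(3\kappa)^{1-T}m_s\sqrt{b^*}/100 .
\end{equation}
Consider a round $t<T$ with $\|g_t\|_{(s)}\le(3\kappa)^t\gamma$, as is the case
for $t=0$. If $\cA_{t+1}$ missed $r\ge1$ true variables, then
$\|v\|\ge\sqrt{rb^*}$ would exceed both terms of the maximum in
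Lemma~\ref{lem:swap}. So $\cA^*\subseteq\cA_{t+1}$. The same lemma now gives
$\|\theta_{t+1}-\theta^*\|\le(3\kappa)^t\gamma/m_s<\sqrt{b^*}$, so $\theta_{t+1}$
has no zero entry on $\cA^*$, and \eqref{eq:rec} gives
$\|g_{t+1}\|_{(s)}\le(3\kappa)^{t+1}\gamma$. By induction, \eqref{eq:good} implies
$\cA^*\subseteq\hat\cA$.

Hoeffding's inequality \citep[Theorem~2.6.3]{V} states that, under (A1),
\begin{equation}\label{eq:hoef}
\PP(|y^\top\epsilon|\ge x)\le2\exp\{-c_0x^2/(\sigma^2\|y\|^2)\}
\end{equation}
for fixed $y\ne0$ and $x\ge0$, where $c_0>0$ is an absolute constant. Each $z_j$
has the form $y^\top\epsilon$ with $\|y\|^2\le M_s/N$. By (A4) and (A7), the second
term of $\gamma$ is below $\eta/2$ for large $N$. So \eqref{eq:good} fails with
probability at most
\[
\PP\Big(\|z\|_\infty\ge\frac\eta{2\sqrt s}\Big)\le2p\,e^{-KNb^*/s}
\quad\text{for any}\quad
K\le\frac{c_0m_s^2}{400^2(3\kappa)^{2T-2}M_s\sigma^2}.
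\]
For fixed $K>0$ this tends to zero by (A4). If $s=s^*$, inclusion is equality. In
that case \eqref{eq:good} with $T=2$ makes Stage~1 stop at $\cA^*$ within two
rounds, whatever the actual value of $T$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gic}}

We take the spectral constants at level $s_{\max}$, so that they are valid for
every smaller size, and write $\mu=m_{s_{\max}}$. From now on $N$ is large, and
$c,C$ denote positive constants that may change from line to line. Put
$\omega=\min\{\lambda,N/s_{\max}\}$. By (A5), $\omega/\log p\to\infty$, so it
suffices to bound the failure probability by $Ce^{-c\omega}$. We use the
Hanson--Wright inequality \citep[Theorem~1.1]{RV}: under (A1), for a fixed matrix
$Q$ and $x\ge0$,
\begin{equation}\label{eq:HW}
\PP(|\epsilon^\top Q\epsilon-\sigma_0^2\tr Q|>x)
\le2\exp\Big[-c\min\Big\{\frac{x^2}{\sigma^4\|Q\|_F^2},
\frac x{\sigma^2\|Q\|}\Big\}\Big].
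\end{equation}

\emph{Residuals.} Let $\theta$ be $s_{\max}$-sparse and $h=\theta-\theta^*$.
Splitting $h$ into two $s_{\max}$-sparse parts gives
$\frac23\mu\|h\|^2\le h^\top\Sigma h\le C\|h\|^2$. Since
$R(\theta)-\|\epsilon\|^2=N(h^\top\Sigma h-2z^\top h)$, it follows that
\begin{equation}\label{eq:R}
c\|h\|^2-C\|h\|_0\|z\|_\infty^2\le\frac{R(\theta)-\|\epsilon\|^2}N
\le C\|h\|^2+C\|h\|_0\|z\|_\infty^2 .
\end{equation}

\emph{Averaged fits.} For $|\cA|\le s_{\max}$, let $X_{k,\cA}$ be $X_k$ with the
columns outside $\cA$ set to zero. Let $X_{k,\cA}^+$ be its pseudoinverse and
$\Pi_{k,\cA}$ the orthogonal projection onto its range. Stage~2 returns $H_\cA Y$,
where $H_\cA=m^{-1}(X_{1,\cA}^+,\dots,X_{m,\cA}^+)$. We have
$\|H_\cA\|^2\le1/(N\mu)$, and $H_\cA X$ fixes the vectors supported in $\cA$.
Thus $P_\cA=XH_\cA$ has norm at most $C$ and trace $|\cA|$. Write $H_*,P_*$ when
$\cA=\cA^*$.

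Let $\cA\supset\cA^*$ have $q\ge1$ extra elements, and put $D=P_\cA-P_*$. The
$k$th block of $H_\cA-H_*$ is $m^{-1}X_{k,\cA}^+(\Pi_{k,\cA}-\Pi_{k,\cA^*})$. It
has rank $q$ and annihilates the range of $(X_{k,\cA^*}^+)^\top$. Therefore
$\|D\|_F^2\le Cq$ and $DP_*^\top=0$. So $Q=(I-P_*)^\top D$ satisfies $\tr Q=q$,
$\|Q\|_F^2\le Cq$ and $\|Q\|\le C$. Moreover,
\[
R(H_*Y)-R(H_\cA Y)=\|(I-P_*)\epsilon\|^2-\|(I-P_*-D)\epsilon\|^2
\le2\epsilon^\top Q\epsilon .
\]
By \eqref{eq:HW}, with probability at least $1-2e^{-cq\omega}$,
\begin{equation}\label{eq:over}
R(H_*Y)-R(H_\cA Y)\le\sigma_0^2q\omega/4 .
\end{equation}
Let $\cE$ be the event that \eqref{eq:over} holds for all such $\cA$ and that
\[
\|z\|_\infty^2\le\lambda/N,\qquad
\|H_*\epsilon\|_\infty^2\le\lambda/N,\qquad
\big|\|\epsilon\|^2-N\sigma_0^2\big|\le N\sigma_0^2/4 .
\]
There are at most $p^q$ sets for each $q$. A union bound, using \eqref{eq:hoef}
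and also \eqref{eq:HW} with $Q=I$, gives $\PP(\cE^c)\le Ce^{-c\omega}$.

\emph{Comparing sizes.} On $\cE$, (A4) and (A7) give \eqref{eq:good} for every
$s\in[s^*,s_{\max}]$. So $\hat\cA^s\supseteq\cA^*$ for these $s$, and
$\hat\theta^{s^*}=\theta^*+H_*\epsilon$. Put $R_s=R(\hat\theta^s)$. By
\eqref{eq:R}, $|R_{s^*}-\|\epsilon\|^2|\le Cs^*\lambda=o(N)$, and hence
$N\sigma_0^2/2<R_{s^*}<2N\sigma_0^2$.

If $s=s^*+q$ with $q\ge1$, then \eqref{eq:over} and $q\omega\le N$ give
$R_s>N\sigma_0^2/4$. Thus
\[
N\log(R_{s^*}/R_s)\le N(R_{s^*}-R_s)/R_s<q\omega\le q\lambda .
\]
If $s<s^*$, then $\|\hat\theta^s-\theta^*\|^2\ge b^*$, so \eqref{eq:R} gives
$R_s-R_{s^*}\ge cNb^*-Cs^*\lambda$. By (A4) and (A5),
\[
N\log(R_s/R_{s^*})\ge cN\min\{b^*,1\}>s^*\lambda .
\]
In both cases $\mathrm{GIC}(s)>\mathrm{GIC}(s^*)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:risk}}

On $\cE$ we have $\hat\theta-\theta^*=H_*\epsilon$. Since $H_*$ has rank $s^*$ and
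(A1) gives $\sigma_0^2\le2\sigma^2$, we have
$\EE\|H_*\epsilon\|^2\le2\sigma^2s^*/(N\mu)$. It remains to show that $\cE^c$
contributes $o(1/N)$ to the risk. Put
\[
W=p\lambda\big(p+\|\epsilon\|^2/N\big)+pN\|z\|_\infty^2
+pN\max_{|\cA|=s^*}\|H_\cA\epsilon\|_\infty^2 .
\]
The maxima involve at most $p^{s^*+1}$ linear forms in $\epsilon$, each with
squared coefficient norm at most $C/N$. Integrating the union bound from
\eqref{eq:hoef} gives $(\EE W^2)^{1/2}\le Cp^2\lambda$.

We claim that $N\|\hat\theta-\theta^*\|^2\le CW$ for every outcome. Consider the
run with $s=s^*$, its final set $\cA$, and $v=\theta^*_{\cA^*\setminus\cA}$.
Applying Lemma~\ref{lem:swap} and \eqref{eq:rec} at most $T$ times gives
$N\|v\|^2\le CN(\gamma^2+s^*\tau_{s^*})\le CW$. Also,
\[
\hat\theta^{s^*}-\theta^*=H_\cA Xv-v+H_\cA\epsilon,\qquad
\|H_\cA Xv\|\le C\|v\|.
\]
So $R_{s^*}\le\|\epsilon\|^2+CW$ by \eqref{eq:R}. Since $\hat\theta$ minimizes the
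GIC and $s^*\lambda=o(N)$,
\[
R(\hat\theta)\le e^{s^*\lambda/N}R_{s^*}\le(1+2s^*\lambda/N)R_{s^*}
\le\|\epsilon\|^2+CW .
\]
The lower bound in \eqref{eq:R} proves the claim.

By Cauchy--Schwarz, the contribution of $\cE^c$ is at most
$Cp^2\lambda e^{-c\omega}/N$. We know that $\log p=o(\omega)$. Also
$\log\lambda=o(\omega)$, because $\log\lambda=o(\lambda)$ and
$\log\lambda\le\log N\le\log p+\log(N/s_{\max})=o(N/s_{\max})$. The contribution
is therefore $o(1/N)$. \hfill$\square$

\subsection{The number of rounds in Theorem~\ref{thm:main}}\label{sec:example}

Take $p=4$, $m=2$, $s=3$, $\theta^*=e_1$, $\epsilon=0$ and $\tau_s=0$. Let
$\Sigma_1=I$ and $\Sigma_2=I+2B$, where $B_{22}=2$, $B_{ij}=\beta=10^{-3}$ for
distinct $i,j\in\{2,3,4\}$, and all other entries of $B$ vanish. With
$\theta_0=e_1+N^{-1/2}(e_2+e_3)$, assumptions (A1)--(A7) hold.

Each round keeps the three entries of $e_1-B(\theta_t-e_1)$ largest in magnitude.
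Suppose that coordinates $2,3,4$ of $\theta_t$ are $\pm(x,y,0)$ with $x,y>0$.
Before truncation they become $\mp(2x+\beta y,\ \beta x,\ \beta x+\beta y)$, and
the same holds with indices $3$ and $4$ interchanged. So $x$ at least doubles in
each round. While $\beta x<1$, the active set alternates between $\{1,2,3\}$ and
$\{1,2,4\}$, and Stage~1 continues. After $O(\log N)$ rounds we have $\beta x>1$,
and Stage~1 ends at $\{2,3,4\}$, which misses $\cA^*$. Thus the theorem cannot
hold uniformly in $T$ when $s>s^*$.

\begin{thebibliography}{99}

\bibitem[Axiotis and Sviridenko(2020)]{AS}
Axiotis, K. and Sviridenko, M. (2020). Sparse convex optimization via adaptively
regularized hard thresholding. arXiv:2006.14571.

\bibitem[Bandeira et~al.(2013)]{BFMW}
Bandeira, A.~S., Fickus, M., Mixon, D.~G. and Wong, P. (2013). The road to
deterministic matrices with the restricted isometry property.
\emph{J. Fourier Anal. Appl.} 19, 1123--1149. arXiv:1202.1234.

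\bibitem[Bourgain et~al.(2011)]{BDFKK}
Bourgain, J., Dilworth, S., Ford, K., Konyagin, S. and Kutzarova, D. (2011).
Explicit constructions of RIP matrices and related problems.
\emph{Duke Math. J.} 159, 145--185.

\bibitem[Jain et~al.(2011)]{JTD}
Jain, P., Tewari, A. and Dhillon, I.~S. (2011). Orthogonal matching pursuit with
replacement. arXiv:1106.2774.

\bibitem[Jordan et~al.(2019)]{JLY}
Jordan, M.~I., Lee, J.~D. and Yang, Y. (2019). Communication-efficient
distributed statistical inference. \emph{J. Amer. Statist. Assoc.} 114, 668--681.

\bibitem[Lan et~al.(2024)]{LLW}
Lan, J., Lin, H. and Wang, X. (2024). Minimax and communication-efficient
distributed best subset selection with oracle property. arXiv:2408.17276.

\bibitem[Rudelson and Vershynin(2013)]{RV}
Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian
concentration. \emph{Electron. Commun. Probab.} 18, no.~82.

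\bibitem[Shalev-Shwartz et~al.(2010)]{SSZ}
Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for
sparsity in optimization problems with sparsity constraints.
\emph{SIAM J. Optim.} 20, 2807--2832.

\bibitem[Vats and Baraniuk(2013)]{VB}
Vats, D. and Baraniuk, R.~G. (2013). Swapping variables for high-dimensional
sparse regression with correlated measurements. arXiv:1312.1706.

\bibitem[Vershynin(2018)]{V}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
Press.

\bibitem[Wang et~al.(2017)]{WKSZ}
Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed
learning with sparsity. \emph{Proc. 34th ICML}, 3636--3645.

\bibitem[Zhang et~al.(2012)]{ZDW}
Zhang, Y., Duchi, J.~C. and Wainwright, M.~J. (2012). Communication-efficient
algorithms for statistical optimization.
\emph{Adv. Neural Inf. Process. Syst.} 25.

\bibitem[Zhu et~al.(2020)]{Zhu20}
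Zhu, J., Wen, C., Zhu, J., Zhang, H. and Wang, X. (2020). A polynomial algorithm
for best-subset selection problem. \emph{Proc. Natl. Acad. Sci.} 117,
33117--33123.

\bibitem[Zhu et~al.(2023)]{Zhu23}
Zhu, J., Zhu, J., Tang, B., Chen, X., Lin, H. and Wang, X. (2023). Best-subset
selection in generalized linear models: a fast and consistent algorithm via
splicing technique. arXiv:2308.00251.

\bibitem[Zhu et~al.(2024)]{Zhu24}
Zhu, J., Zhu, J., Wang, Z., Tang, B., Lin, H. and Wang, X. (2024).
Sparsity-constraint optimization via splicing iteration. arXiv:2406.12017.

\end{thebibliography}
\end{document}
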